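# The intermediate Newton scheme in uniformly smooth spaces: its worst-case rate is optimal in ℓ² and in no other ℓᵖ, 1 < p < ∞

Claude

*Autonomous unpublished manuscript*

**Abstract**

The intermediate Newton scheme for $f(u)+g(u)=0$ updates $f'$ and keeps $g'$ frozen. Under Kantorovich-type conditions, with a positive Lipschitz constant for $g'$, we ask whether a deterministic algorithm using the same evaluations and exact arithmetic can have a better worst-case rate. In a real uniformly smooth Banach space, this is impossible precisely when the space has almost Euclidean, almost contractively complemented subspaces of every dimension. In the limiting Kantorovich case, accuracy $\epsilon$ costs $\Theta(1/\epsilon)$ evaluations in $\ell^2$, but only $\Theta(\log(1/\epsilon))$ in $\ell^p$ for $1<p<\infty$, $p\ne2$. When the Kantorovich inequality is strict, the known bound after $m$ steps can be improved in $\ell^2$ by a factor of order exactly $\sqrt m$.

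**Keywords:** Intermediate Newton scheme, modified Newton method, Kantorovich-type conditions, lower bounds, uniformly smooth spaces.

## 1 Introduction

Throughout, $X$ and $Y$ are real Banach spaces, $D\subset X$ is open and convex, and $f,g:D\to Y$ are Fréchet differentiable. We write $B[x,r]$ for a closed ball, $B_X$ for the closed unit ball, and $\ell^2_k$ for Euclidean $k$-space.

For the equation
$$f(u)+g(u)=0,\tag{1}$$
Uko and Ramirez Sierra [15] (see also [16]) studied the intermediate Newton scheme
$$u_{m+1}=u_m-[f'(u_m)+g'(u_0)]^{-1}[f(u_m)+g(u_m)].\tag{2}$$
They assume that $J_0=f'(u_0)+g'(u_0)$ is invertible and that, for all $x,y\in D$,
$$\begin{gathered}\|J_0^{-1}[f'(x)-f'(y)]\|\le M\|x-y\|,\qquad \|J_0^{-1}[g'(x)-g'(y)]\|\le L\|x-y\|,\\ \|J_0^{-1}[f(u_0)+g(u_0)]\|\le a,\qquad 2Ka\le1,\qquad B[u_0,t_*]\subset D,\end{gathered}\tag{3}$$
where $K=M+L$ and $t_*=(1-\sqrt{1-2Ka})/K$. They prove that (1) has a unique solution $u\in B[u_0,t_*]$, and that
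$$\|u-u_m\|\le t_*-t_m,\qquad t_0=0,\quad t_{m+1}=\frac{a+(L-M)t_m^2/2}{1-Mt_m}.\tag{4}$$

We always take $a>0$, $M\ge0$ and $L>0$, and put
$$\rho=\frac{Lt_*}{1-Mt_*}\in(0,1].$$
The numbers $d_m=t_*-t_m$ decrease to zero, and $d_{m+1}/d_m=\rho+O(d_m)$. If $2Ka<1$, then $\rho<1$ and $d_m\asymp\rho^m$. If $2Ka=1$, then $\rho=1$ and $1/d_{m+1}-1/d_m\to K^2/(2L)$, so $d_m\sim2L/(K^2m)$.

A scalar quadratic gives equality in (4), so a better bound requires a different method. We consider all deterministic algorithms that know $X,D,a,M,L,u_0$ and $g'(u_0)$. Such an algorithm evaluates $f,g,f'$ at adaptively chosen points $x_0=u_0,x_1,\dots,x_{m-1}\in D$ and returns a point $x_m$. Each point counts as one evaluation, and all other operations are exact and free. Let $\varepsilon_m$ be the infimum, over these algorithms, of the supremum of $\|x_m-u\|$ over all problems on $X$ satisfying (3). Thus $\varepsilon_m\le t_*-t_m$.

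Say that $\ell^2_k$ *factors through $X$ with constant $\theta$* if there are linear maps
$$\iota:\ell^2_k\to X,\qquad \pi:X\to\ell^2_k,\qquad \pi\iota=I,\quad\|\pi\|\le1,\quad\|\iota\|\le\theta.$$
Let $\nu(X)$ be the supremum of the $k$ for which this holds for every $\theta>1$. We prove that, for uniformly smooth $X$, the rate $\rho$ is optimal if and only if $\nu(X)=\infty$. In particular:

| | Bound (4) | $\varepsilon_m$ in $\ell^2$ | $\varepsilon_m$ in $\ell^p$, $1<p<\infty$, $p\ne2$ |
|---|---|---|---|
| $2Ka<1$ | $\asymp\rho^m$ | $\asymp\rho^m/\sqrt m$ | $O(\rho_1^m)$ with $\rho_1<\rho$ |
| $2Ka=1$ | $\asymp1/m$ | $\asymp1/m$ | $O(q^m)$ with $q<1$ |

The reason is that, for an extremal problem, the second derivative turns the slowest error directions into a normed algebra with unit. A smooth space can carry such a product only if it is a Hilbert space. When $\nu(X)<\infty$ there are therefore few slow directions, and an algorithm can learn them.

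Sharpness results such as [10], and refinements by splitting such as [1], concern a prescribed iteration. Sublinear convergence of the modified Newton method at singular roots was studied by Decker and Kelley [3]. Among lower bounds for arbitrary algorithms, the closest we know are those of Jang and Ryu [7] for smooth contractions and of Zhang, Chen, Liu and Zhang [17] for convex minimization with infrequent Hessians. Both are Euclidean, and neither treats the class (3).

Our lower bounds use the resisting oracle of Nemirovsky and Yudin [8]. The idea of treating slow directions separately along a continuation path appears in the recursive projection method of Shroff and Keller [12]. There the small number of such directions is assumed. Here it is deduced from (3) and the geometry of $X$.

## 2 Some preliminary results

In a smooth space, $z^*$ denotes the unique functional of norm one with $z^*(z)=\|z\|$, for $z\ne0$. The map $z\mapsto z^*$ is norm-to-weak* continuous. Spectra refer to the complexification with norm $\|x+iy\|=\sup_t\|x\cos t-y\sin t\|$, which preserves operator norms.

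The first lemma is a variant of a theorem of Rodríguez-Palacios on smooth normed algebras ([11]; see [2, §2.6]). We give a short proof.

**Lemma 1.** *Let $Z$ be a closed subspace of a smooth Banach space $E$. Let $(x,y)\mapsto xy$ be a symmetric bilinear map from $E\times E$ to $Z$ with $\|xy\|\le\|x\|\|y\|$. Suppose that there are unit vectors $e\in E$ and $e_1\in Z$ such that $e^*(e_1)=1$ and $ez=z$ for all $z\in Z$. Then $Z$ is a Hilbert space.*

**Proof.** For $0\ne z\in Z$, the functional $x\mapsto z^*(xz)/\|z\|$ has norm at most one and equals one at $e$. Hence
$$z^*(xz)=e^*(x)\|z\|\qquad(x\in E).\tag{5}$$
If $\|x\|=e^*(x)=1$, then (5) and smoothness show that $y\mapsto z^*(xy)$ equals $z^*$. For $y\in Z$, the vector $xy-y\in Z$ is therefore annihilated by every such $z^*$, and so it vanishes. Thus $e_1$ is a unit for $Z$, and it is the only $x\in Z$ with $\|x\|=e^*(x)=1$.

Take $y\in Z$ with $\|y\|=1$ and $e^*(y)=0$. Put $z_t=e_1+ty$ and $\lambda(t)=\|z_t\|$. By (5), $z_t^*(y+ty^2)=0$. Hence
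$$\lambda'(t)=z_t^*(y)=-t\,z_t^*(y^2),\qquad \lambda(t)=1-e^*(y^2)t^2/2+o(t^2).$$

The operator $\Lambda z=yz$ on $Z$ has norm one, and $\|I+t\Lambda\|\le\lambda(t)$. It follows that $\|\exp(t\Lambda)\|\le\lim_k\lambda(t/k)^k=1$ for all real $t$. An operator with this property has imaginary spectrum, and its spectral radius equals its norm (Sinclair [13]). So $i$ or $-i$ lies in the spectrum of $\Lambda$, and $\lambda(t)\ge\sqrt{1+t^2}$.

Consequently $e^*(-y^2)\ge1\ge\|y^2\|$, which forces $y^2=-e_1$. Then $\lambda'=t\,z_t^*(e_1)=t(\lambda-t\lambda')$, whence $\lambda(t)=\sqrt{1+t^2}$. By homogeneity,
$$\|se_1+y\|^2=s^2-e^*(y^2)\qquad(s\in\mathbb R,\ y\in Z\cap\ker e^*).$$
The squared norm of $Z$ is thus a quadratic form. ∎

Call a continuous map $S:B_E\to E$ *admissible* if it has a 1-Lipschitz derivative in the open ball and $S'(0)=0$. We extend $S'$ to the boundary by continuity.

**Lemma 2.** *Let $E$ be reflexive and smooth, let $S$ be admissible, and let $\|e\|=1$. Suppose that $A=S'(e)$ satisfies $e^*(Ae)=1$. Then the weak operator closure $\mathcal S$ of $\{A,A^2,\dots\}$ contains a projection whose range is a Hilbert space.*

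**Proof.** Let $W\subset E$ be a finite-dimensional subspace containing $e$, and let $0<\eta<1/2$. Convolve $S|_W$ with a smooth probability density supported in $\eta B_W$. The resulting map $S_\eta$ is smooth for $\|x\|<1-\eta$, and there $\|S_\eta''(x)\|\le1$ and $\|S_\eta'(x)-S'(x)|_W\|\le\eta$. Hence
$$\beta_{W,\eta}=\int_0^{1-2\eta}S_\eta''(se)\,ds$$
is symmetric, bilinear and of norm at most one. Also $\|\beta_{W,\eta}(e,y)-Ay\|\le4\eta\|y\|$ for $y\in W$. Take pointwise weak limits along an ultrafilter as $W$ increases and $\eta\to0$. We obtain a symmetric bilinear map $\beta:E\times E\to E$ with $\|\beta\|\le1$ and $\beta(e,y)=Ay$.

Next we use the argument of Jacobs, de Leeuw and Glicksberg (see [4]). The set $\mathcal S$ is a compact commutative semigroup of contractions with separately continuous multiplication. Let $\mathcal G$ be a minimal nonempty closed ideal. By minimality, $C\mathcal G=\mathcal G$ for every $C\in\mathcal S$. So $\mathcal G$ is a group, its identity $P$ is a projection, and $GA=P$ for some $G\in\mathcal G$.

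Put $Z=PE$ and $xy=G\beta(x,y)$. This product takes values in $Z$, and $ez=z$ on $Z$. Smoothness gives $e^*\circ A=e^*$, and hence $e^*\circ P=e^*$. Lemma 1 now applies with $e_1=Pe$. ∎

We need some facts about an ultrapower $E=X_{\mathcal U}$, where $\mathcal U$ is a free ultrafilter on $\mathbb N$ (see [6]). A bounded sequence of operators induces an operator whose norm is the $\mathcal U$-limit of their norms. If $X$ is uniformly smooth, then $E$ is uniformly smooth and reflexive, and every functional on $E$ is induced by a bounded sequence in $X^*$.

**Lemma 3.** *Let $X$ be uniformly smooth with $\nu(X)<\infty$, and let $c>0$. There is an integer $n$ with the following property. If $S$ is admissible on $B_X$, $\|e\|=1$, and $A=S'(e)$ satisfies $e^*(Ae)\ge1-1/n$, then $A^n(B_X)$ can be covered by $n$ balls of radius $c$.*

**Proof.** Suppose that $S_j,e_j,A_j$ is a counterexample for $n=j$, for every $j$. We may assume $S_j(0)=0$. The $S_j$ induce a map $S$ on $B_E$. The estimate
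$$\|S_j(y)-S_j(x)-S_j'(x)(y-x)\|\le\|y-x\|^2/2$$
passes to the limit. So $S$ is admissible, with derivative induced by the $S_j'$. For $e=(e_j)$ and $A=(A_j)$ we have $A=S'(e)$ and $e^*(Ae)=1$. Let $P$ be the projection from Lemma 2.

If $\dim PE\ge k$, then $\ell^2_k$ factors through $E$ with constant one. The two factors are induced by sequences with $\|\iota_j\|\to1$, $\|\pi_j\|\to1$ and $\pi_j\iota_j\to I$ along $\mathcal U$. Replacing $\pi_j$ by $(\pi_j\iota_j)^{-1}\pi_j$ and rescaling shows that $k\le\nu(X)$. Thus $P$ has rank at most $\nu(X)$. It is induced by operators $P_j$ of rank at most $\nu(X)$ and norm at most two.

Let $C=A(I-P)$ and $C_j=A_j(I-P_j)$. The powers $C^k=A^k(I-P)$ are bounded, so $C$ has spectral radius at most one. Suppose that it equals one. Then $C$ has an approximate eigenvalue $\zeta$ with $|\zeta|=1$, and
$$\lim_{\mathcal U}\ \inf_{\|z\|=1}\|C_jz-\zeta z\|=0.$$
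Near-minimizers define a complex unit vector $z$ with $Cz=\zeta z$. Since $PC=0$, we get $Pz=0$ and $Az=\zeta z$. But every operator in $\mathcal S$ maps such a vector to a unimodular multiple of itself, which contradicts $Pz=0$.

Hence $\|A^k(I-P)\|<c/2$ for some $k$, and $\|A_j^k(I-P_j)\|<c/2$ for infinitely many $j$. The set $A_j^kP_j(B_X)$ lies in a ball of radius two in dimension at most $\nu(X)$. It is covered by at most $(1+8/c)^{\nu(X)}$ balls of radius $c/2$. As $A_j^j(B_X)\subset A_j^k(B_X)$ for $j\ge k$, this contradicts the choice of $A_j$ when $j$ is large. ∎

In the remaining proofs, and in Propositions 1 and 2, we normalize the problem. Replacing $f(x)$ by $KJ_0^{-1}f(u_0+x/K)$, and likewise $g$, multiplies distances by $K$ and gives
$$u_0=0,\qquad J_0=I,\qquad M+L=1,\qquad a\le1/2,\qquad t_*\le1.$$
Put $F=f+g$, $T(x)=x-F(x)$, and
$$U(x)=f'(0)-f'(x),\qquad V(x)=g'(0)-g'(x),\qquad H(x)=(I-U(x))^{-1}V(x).$$
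Then $T'=U+V$ is 1-Lipschitz and vanishes at $0$. On $B[0,t_*]$ we have $\|H(x)\|\le\rho$ and $(I-U(x))^{-1}F'(x)=I-H(x)$. The polynomial $\varphi(t)=a-t+t^2/2$ satisfies
$$(1-t_*)(t_*-t)\le\varphi(t)\le(1-t)(t_*-t)\qquad(0\le t\le t_*).\tag{6}$$

**Proposition 1.** *Let $X$ be uniformly smooth with $\nu(X)<\infty$, and let $c>0$.*

*(a) There is $n=n(X,c)$ such that $T'(u)^n(B_X)$ can be covered by $n$ balls of radius $c$, for every problem satisfying (3).*

*(b) There is $n=n(X,c,a,M,L)$ such that the same holds for $(H(u)/\rho)^n(B_X)$.*

**Proof.** Both operators vanish if $u=0$. Otherwise put $\tau=\|u\|$, $e=u/\tau$ and $\psi(s)=s-e^*(T'(se)e)$. The function $\psi$ is nonnegative and 2-Lipschitz on $[0,\tau]$, with $\psi(0)=0$. Applying $e^*$ to $u=T(0)+\int_0^\tau T'(se)e\,ds$ gives
$$\psi(\tau)^2/4\le\int_0^\tau\psi(s)\,ds\le\varphi(\tau)\le t_*-\tau.$$
Therefore
$$e^*(T'(u)e)\ge\tau-2\sqrt{t_*-\tau}.\tag{7}$$

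(a) The map $S(y)=T(\tau y)/\tau$ is admissible, and $S'(e)=T'(u)$. By (7), there is $\eta=\eta(X,c)\in(0,1)$ such that Lemma 3 applies whenever $\tau\ge1-\eta$. Otherwise $\|T'(u)\|\le1-\eta$. It suffices to increase $n$ until $(1-\eta)^n\le c$.

(b) The map
$$S(y)=(\rho\tau)^{-1}(I-U(u))^{-1}[\tau g'(0)y-g(\tau y)]$$
has a $(\tau/t_*)$-Lipschitz derivative. It is admissible, and $S'(e)=H(u)/\rho$. By (7), as $\tau\to t_*$ we have $e^*(U(u)e)\to Mt_*$ and $e^*(V(u)e)\to Lt_*$, uniformly over the problems. Since $\|U(u)\|\le Mt_*$ and $X^*$ is uniformly convex, $\|e^*\circ U(u)-Mt_*e^*\|\to0$. Hence $e^*(H(u)e)\to\rho$, again uniformly.

So Lemma 3 applies when $\tau/t_*\ge1-\eta$, for a suitable $\eta>0$. Otherwise $\|H(u)/\rho\|\le1-\eta$, and we finish as in (a). ∎

The next proposition supplies the hard examples.

**Proposition 2.** *Suppose that $\ell^2_{3m+1}$ factors through $X$ with constant $\theta$. Let $0<s<t_*$ and $\eta>0$, and put $b_0=s-s^2/2+\eta^2/2$ and $\kappa=Ls/(1-Ms)$. If*
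$$\theta^2\sqrt{b_0^2+\eta^2}\le a,\qquad\theta^2\sqrt{s^2+\eta^2}\le t_*,\tag{8}$$
*then $\varepsilon_m\ge\eta\kappa^m/\sqrt2$.*

**Proof.** Write $z=(t,y)\in\mathbb R\times\mathbb R^{3m}$, and let $Q(z)=((t^2-|y|^2)/2,\,ty)$. For $z'=(t',y')$,
$$|Q'(z)z'|^2=|z|^2|z'|^2-|y|^2|y'|^2+\langle y,y'\rangle^2.$$
Since $Q'$ is linear, it is 1-Lipschitz.

Given orthonormal $v_0,\dots,v_{2m-1}\in\mathbb R^{3m}$, define the contraction
$$\Sigma(t,y)=\Big(t,\sum_{j=0}^{2m-2}\langle v_j,y\rangle v_{j+1}\Big).$$
Let $y_*=\alpha\sum_{j<2m}\kappa^jv_j$, where $\alpha\in(0,\eta]$ is fixed by $|y_*|=\eta$. Put $z_*=(s,y_*)$ and $b=(b_0,(1-Ms)\alpha v_0)$. Substitution shows that $z_*=b+MQ(z_*)+L\Sigma Q(z_*)$.

On $D=X$, define
$$f(x)=x-\theta\iota[b+MQ(\pi x/\theta)],\qquad g(x)=-\theta L\,\iota\Sigma Q(\pi x/\theta).$$
By (8), this problem satisfies (3), and its solution in $B[0,t_*]$ is $u=\theta\iota z_*$. Also $g'(0)=0$.

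Fix $v_0$, which determines $f$, and run any algorithm. Let $y_k$ be the second component of $\pi x_k$. When $x_k$ is named, for $1\le k<m$, choose $v_k$ orthogonal to $v_0,\dots,v_{k-1},y_1,\dots,y_k$. All later $v_j$ will be orthogonal to $y_k$, so $g(x_k)$ is already determined. After the output $x_m$, complete the orthonormal family with vectors orthogonal to $y_1,\dots,y_m$. Dimension $3m$ suffices for these choices. Since $\theta\ge1$ and $\kappa<1$,
$$\|x_m-u\|\ge|\pi x_m-\theta z_*|\ge\alpha\Big(\sum_{j=m}^{2m-1}\kappa^{2j}\Big)^{1/2}=\frac{\eta\kappa^m}{\sqrt{1+\kappa^{2m}}}\ge\frac{\eta\kappa^m}{\sqrt2}.\qquad∎$$

## 3 Complexity results

We begin with the lower bounds. They hold even for algorithms that know $f$ completely.

**Theorem 1.** *For all $m\ge1$, the following hold, with $c,\kappa>0$ independent of $m$.*

*(a) If $\nu(X)=\infty$ and $2Ka=1$, then $\varepsilon_m\ge L/(12K^2m)$.*

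*(b) If $\nu(X)=\infty$ and $2Ka<1$, then $\varepsilon_m\ge c\rho^m/\sqrt m$.*

*(c) If $X$ is uniformly smooth and infinite-dimensional, then $\varepsilon_m\ge c\kappa^m$.*

**Proof.** For (a) and (b), it suffices to verify (8) with strict inequalities at $\theta=1$.

(a) Put $\delta=L/(2m)\le1/2$, $s=1-\delta$ and $\eta=\delta/2$. Then $s^2+\eta^2<1$ and
$$b_0^2+\eta^2=\frac14-\frac{\delta^2}8+\frac{9\delta^4}{64}<\frac14.$$
Also $1-\kappa=\delta/(1-Ms)\le1/(2m)$, so $\kappa^m\ge1/2$. Proposition 2 gives $\varepsilon_m\ge L/(8\sqrt2\,m)$. Undoing the normalization proves the claim.

(b) Put $s=t_*(1-1/(2m))$ and $\eta^2=c_1/m$. By (6),
$$0<b_0\le a-\frac{t_*(1-t_*)-c_1}{2m}.$$
Both strict inequalities therefore hold for a small $c_1>0$ independent of $m$. Moreover $\kappa=\rho(1-O(1/m))$, so $\kappa^m/\rho^m$ is bounded away from zero.

(c) By [5,9], every infinite-dimensional B-convex space, and in particular $X$, has a constant $\theta$ with which all the $\ell^2_k$ factor through it. Take $s=\eta=a/(2\theta^2)$ in Proposition 2. ∎

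The upper bounds use difference quotients. After an evaluation at $x\in D$, one further evaluation gives $F'(x)h$ or $g'(x)h$ to any prescribed accuracy, because a difference quotient with step $t$ has error at most $t\|h\|^2/2$.

We also use the following observation. Let $\|A\|\le1$, $r_0=r$ and $\|r_{j+1}-Ar_j\|\le\xi$. Then $v=r_0+\dots+r_{N-1}$ satisfies
$$\|(I-A)v+r_N-r\|\le N\xi,\qquad\|r_N-A^Nr\|\le N\xi.\tag{9}$$

**Theorem 2.** *Let $X$ be uniformly smooth with $\nu(X)<\infty$. There is $q<1$, depending only on $X$, such that*
$$\varepsilon_m\le3q^m/K$$
*for all $m\ge1$ and all parameters with $2Ka\le1$. The algorithm needs only $J_0$ and values of $f+g$.*

**Proof.** Let $c=1/100$, take $n$ from Proposition 1(a), and choose $N\ge n$ with $(1-c/(3n))^N\le c$.

The algorithm follows the path $F(x)=\sigma F(0)$ as $\sigma$ decreases. It keeps a list, initially empty, of vectors $w_i$ with $\|w_i\|\le1+c$, each with a companion $h_i$. A *run* starts with $x=0$, $\sigma=1$ and $h_i=w_i$. It maintains
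$$\|x\|<t_*,\qquad\|F(x)-\sigma F(0)\|\le c\sigma a,\qquad\|F'(x)h_i-w_i\|\le1/4.\tag{10}$$

*Consequences of (10).* Put $\gamma=1-\|x\|$, so that $\|F'(x)^{-1}\|\le1/\gamma$. From
$$x=-(1-\sigma)F(0)+[T(x)-T(0)]+[F(x)-\sigma F(0)]$$
we get $\varphi(\|x\|)\ge(1-c)\sigma a$. By (6),
$$(1-c)\sigma a\le\gamma(t_*-\|x\|)\le\gamma^2.\tag{11}$$
Furthermore, $\|T(x)-T(u)\|\le(1-\gamma/2)\|x-u\|$. Hence
$$\|x-u\|\le\frac{2\|F(x)\|}{\gamma}\le\frac{2(1+c)\sigma a}{\gamma}\le\min\{3\gamma,\,2\sqrt\sigma\}.\tag{12}$$

*A linear solver.* Given a unit vector $r$, apply (9) with $A=T'(x)$ and $\xi=c/N$, and put $w=r_N$. This takes $N$ evaluations. If no listed $w_i$ lies within $6c$ of $w$, append $w$ to the list and start a new run. Otherwise choose such an $i$ and return $h=v+h_i$. Its residual is at most $c+6c+1/4<1/3$. By scaling, for any $r$ the solver either restarts or returns $h$ with
$$\|F'(x)h-r\|\le\|r\|/3.\tag{13}$$

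*One stage of a run.* For each $i$, compute $w_i-F'(x)h_i$ to accuracy $c$ and apply the solver to it. Adding the result to $h_i$ gives $h_i^+$ with
$$\|F'(x)h_i^+-w_i\|\le c+(1/4+c)/3<1/10,\qquad\|h_i^+\|\le2/\gamma.$$

Next apply the solver to $r=(1-c)\sigma F(0)-F(x)$, which has norm at most $2c\sigma a$. By (11) and (13), the result satisfies
$$\|h\|\le\frac{8c\sigma a}{3\gamma}\le3c(t_*-\|x\|)\le3c\gamma.$$
Set $x^+=x+h$ and $\sigma^+=(1-c)\sigma$. Then $\|x^+\|<t_*$, and
$$\|F(x^+)-\sigma^+F(0)\|\le\|r\|/3+\|h\|^2/2\le(2/3+4c)c\sigma a\le c\sigma^+a,$$
$$\|F'(x^+)h_i^+-w_i\|\le1/10+\|h\|\|h_i^+\|\le1/10+6c<1/4.$$
Thus (10) holds for $x^+,\sigma^+,h_i^+$.

*There are at most $n$ restarts.* Let $\mathcal C=T'(u)^n(B_X)$, and consider a call of the solver. If $\gamma\le c/(3n)$, then (12) gives $\|A^n-T'(u)^n\|\le3n\gamma\le c$. So $A^Nr$ is within $c$ of $\mathcal C$. If $\gamma>c/(3n)$, the same holds because $\|A^Nr\|\le c$ and $0\in\mathcal C$.

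Every listed vector is therefore within $2c$ of $\mathcal C$. By Proposition 1(a), the list lies in a union of $n$ balls of radius $3c$. Its members are more than $6c$ apart, so there are at most $n$ of them.

*The cost.* A stage takes at most $(n+1)(N+1)$ evaluations. Hence some run completes $k$ stages within a total of $Rk$ evaluations, where $R=(n+1)^2(N+1)$. Take $k=\lfloor m/R\rfloor$. By (12), the error is at most $2(1-c)^{k/2}\le3q^m$, with $q=(1-c)^{1/(2R)}$. ∎

We can now prove the dichotomy for every choice of the parameters.

**Theorem 3.** *Let $X$ be uniformly smooth, and let $a,L>0$, $M\ge0$ and $2Ka\le1$. Then*
$$\lim_{m\to\infty}\varepsilon_m^{1/m}=\rho\quad\text{if }\nu(X)=\infty,\qquad\limsup_{m\to\infty}\varepsilon_m^{1/m}<\rho\quad\text{if }\nu(X)<\infty.$$

**Proof.** The first assertion follows from (4) and Theorem 1. For $\rho=1$, the second follows from Theorem 2.

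Suppose that $\nu(X)<\infty$ and $\rho<1$. Put $c=\rho(1-\rho)/100$ and $H=H(u)$, and take $n$ from Proposition 1(b). Let $x\in B[0,t_*]$ and $d=\|x-u\|\le\bar d$. One evaluation gives
$$r=-(I-U(x))^{-1}F(x)=(I-H)(u-x)+O(d^2).$$
If $r=0$, then $x=u$ and we stop. Since $\|H(x)-H\|=O(d)$, each further evaluation gives a product $Hh$ with error $O(\bar d)\|h\|$. These constants depend only on $a,M,L$. By (9), we can fix $\bar d>0$, independently of the problem, so that:

1. $\|r-(I-H)(u-x)\|\le c\rho^nd$, and hence $\|r\|\le3d$.
2. With $n$ further evaluations we obtain $v,w$ such that, for $\hat r=r/\|r\|$,
$$\|(I-H)v+\rho^nw-\hat r\|\le c\rho^n,\qquad\|w-(H/\rho)^n\hat r\|\le c.$$
3. If $\|w\|\le2$, a fixed number $N$ of evaluations gives $h$ with $\|(I-H)h-w\|\le c$. Here $N$ is chosen first, with $2\rho^N<c$.

A fixed number of steps of (2) produces $x\in B[0,t_*]$ with $d\le\bar d$. Starting with an empty list, repeat the following cycle. Compute $r,v,w$. If no listed $w_i$ is within $4c$ of $w$, append $w$, with a companion obtained from item 3. Then choose $i$ with $\|w_i-w\|\le4c$, and set
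$$y=x+\|r\|(v+\rho^nh_i).$$
We have
$$\|(I-H)(y-u)\|\le6c\rho^n\|r\|+c\rho^nd\le19c\rho^nd.$$
The next $x$ is the radial retraction of $y$ onto $B[0,t_*]$. Retraction at most doubles the distance to $u$. The new error is therefore at most $38c\rho^nd/(1-\rho)\le\rho^{n+1}d/2$.

The listed vectors are more than $4c$ apart and lie in $n$ balls of radius $2c$. So item 3 is used at most $n$ times in all. Apart from this, a cycle takes $n+1$ evaluations. Thus $\limsup\varepsilon_m^{1/m}\le2^{-1/(n+1)}\rho$. ∎

**Theorem 4.** *Let $X$ be an infinite-dimensional real $L^p$ space with $1<p<\infty$, and let $a,L>0$ and $M\ge0$.*

*(a) If $p=2$, then $\varepsilon_m\asymp1/m$ when $2Ka=1$, and $\varepsilon_m\asymp\rho^m/\sqrt m$ when $2Ka<1$.*

*(b) If $p\ne2$, then $\nu(X)=1$, so the improvements in Theorems 2 and 3 apply.*

*In particular, when $2Ka=1$, accuracy $\epsilon\to0$ requires $\Theta(1/\epsilon)$ evaluations for $p=2$ and $\Theta(\log(1/\epsilon))$ for $p\ne2$.*

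**Proof.** (a) By (4) and Theorem 1, only the upper bound for $\rho<1$ remains. Let $b=T(0)$. We may assume $b\ne0$, since otherwise $u=0$. Put $\alpha=\|b\|$, $\tau=\|u\|$ and $\delta=t_*-\tau$, and let $\chi$ be the angle between $b$ and $u$.

From $\|u-b\|\le\tau^2/2$ we obtain $|\tau-\alpha|\le\tau^2/2$ and $\alpha\ge\tau/2$. It also gives
$$2\tau\alpha(1-\cos\chi)\le(\tau^2/2-\tau+\alpha)(\tau^2/2+\tau-\alpha)\le\varphi(\tau)\tau^2.$$
Thus $1-\cos\chi\le\delta$. The lengthened first step $x_1=t_*b/\alpha$ therefore satisfies
$$\|x_1-u\|^2=\delta^2+2t_*\tau(1-\cos\chi)\le3\delta.$$

The map $T$ is a $t_*$-contraction of $B[0,t_*]$ into itself. For any prescribed $\bar d>0$, a fixed number of applications of $T$ reduces the error to at most $\bar d\sqrt\delta$. Continue with (2), projecting each iterate onto $B[0,t_*]$. The projection is nonexpansive. By Taylor's formula, an error $d$ is followed by an error at most
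$$\frac{Md^2+L(t_*+\tau)d}{2(1-Mt_*)}=\rho\Big(1-\frac{\delta}{2t_*}\Big)d+C_1d^2,\qquad C_1=\frac{M}{2(1-Mt_*)}.$$

Choose $\bar d$ with $C_1\bar d\le(1-\rho)/2$. The errors then decrease by at least the factor $(1+\rho)/2$ per step. So the product of the factors $1+2C_1d/\rho$ over all steps is uniformly bounded. After $m$ evaluations the error is at most
$$C\sqrt\delta\,\rho^m\exp\Big(-\frac{m\delta}{2t_*}\Big)\le C'\rho^m/\sqrt m,$$
with constants independent of the problem.

(b) If $\nu(X)\ge2$, an ultrapower of $X$ contains a Euclidean plane that is the range of a contractive projection. That ultrapower is an $L^p$ space [6]. For $1\le p<\infty$, the range of a contractive projection in an $L^p$ space is isometric to an $L^p$ space [14]. But the two-dimensional real $L^p$ space is not Euclidean when $p\ne2$.

The last assertion follows from (a), Theorem 1(c) and Theorem 2. ∎

**Remark 1.** The bounds for $\ell^p$ also hold in $\mathbb R^k$ with the $p$-norm, with constants independent of $k$. Indeed, if $\pi$ is the coordinate projection, a normalized problem extends to $\ell^p$ as $f(\pi x)+x-\pi x$ and $g(\pi x)$. With the Euclidean norm, the bounds of Theorem 1(a) and (b) hold as soon as $k\ge3m+1$.

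**Remark 2.** Uniform smoothness cannot be omitted from Theorem 2. The proof of Theorem 4(b) gives $\nu(\ell^1)=1$. Nevertheless, the construction in Proposition 2 adapts to $\ell^1=\mathbb R\oplus_1\ell^1$ in the normalized case $a=1/2$.

Take $Q(t,y)=(t^2/2,ty)$. Replace $\langle v_j,\cdot\rangle$ by norm-one functionals on disjoint blocks of $m+1$ coordinates, chosen to annihilate the same queries as before. Let $v_j$ be a norming unit vector in the $j$-th block. With $\delta=L/(2m)$, $s=1-\delta$ and $b=((1-\delta^2)/2,\delta^2v_0/2)$, the solution has norm at most $1-\delta/2$, and $\alpha=\delta^2/(2(1-Ms))\ge\delta^2/(4L)$. Hence
$$\varepsilon_m\ge\alpha\sum_{j=m}^{2m-1}\kappa^j\ge\frac{L}{64m}.$$

**Remark 3.** Lemma 3 is proved by compactness, so we obtain no explicit value of $q$, and we do not determine the optimal rate in $\ell^p$ for $p\ne2$. The algorithms of Theorems 2 and 3 show what the information permits in exact arithmetic. We make no claim about their numerical stability.
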